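# A Short Proof of the Transfer Theorem for Growing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst who chooses queries in light of earlier answers can overfit a dataset. Transfer theorems rule this out when the answers are differentially private and accurate on the data, and Marchant and Rubinstein proved such a theorem for data that grows during the analysis. Their proof, like the simplest one we know for static data, passes through the posterior distribution of the dataset and treats statistical and low-sensitivity queries separately. We give a one-page proof that covers both classes at once and needs no posterior. It selects the first wrong answer, if there is one, and bounds a single expectation from both sides. The hypotheses are unchanged and the conclusion is stronger. For statistical queries under $(\epsilon,\delta)$-differential privacy, the error term $e^\epsilon-1$ becomes $\tanh(\epsilon/2)$, and the penalty on $\delta$ for growing from $n_0$ to $n$ points falls from $n/n_0$ to $1+\ln(n/n_0)$.

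## 1 Introduction

Datasets are seldom used only once. A holdout set guides many rounds of tuning, and each study of a public benchmark is shaped by the studies before it. Classical concentration bounds do not cover such reuse, because later questions depend on the sample through earlier answers.

Reserving new data for every question restores validity, at a cost linear in the number of questions. Dwork et al. [1] showed that differential privacy (DP) [2] does much better. Their *transfer theorem* states that private answers that are accurate on the sample are also accurate on the population. Bassily et al. [3] sharpened the theorem using a monitor that watches many independent runs of the analysis. Jung et al. [4] then found a simpler proof, which compares each answer with the mean of the query under the posterior distribution of the data.

These results concern a fixed dataset. Marchant and Rubinstein [5] extended the transfer theorem to adaptive data analysis (ADA) on *growing* data. There the analyst also decides when to ask, and the privacy parameter $\delta$ may vary between data points. Their proof follows the posterior route. It uses a resampling lemma, a posterior accuracy lemma, an intermediate transfer theorem, and two conversions from privacy to posterior stability, one per query class. Most of the work lies in the conversions, since the size of the relevant dataset is itself random.

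We show that all of these steps can be dropped. Take the first query whose answer is far from its population value, and measure how far its empirical value lies from the population value in the direction of the error. If there is no such query, record zero. Accuracy bounds the mean of this quantity from below, and privacy bounds it from above. The terms involving the random dataset size cancel, which leaves a bound on the probability of a wrong answer.

The whole argument is in Appendix B.1 and invokes no outside result. It yields the DP transfer theorem of [5] for statistical and low-sensitivity queries (Theorems 3.4 and 3.6 there) with better constants. Their theorems on posterior stability, minimization queries and the Gaussian mechanism follow in a few lines each. The tools are familiar, and Section 5 traces each to its source. Our contribution is to apply them directly to the event that an answer is wrong.

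## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$ and $x_{[t]}=(x_1,\dots,x_t)$. The positive and negative parts of $u$ are $u^+=\max\{u,0\}$ and $u^-=\max\{-u,0\}$, and $\mathbf 1_B$ is the indicator of an event $B$. The model and definitions below are those of [5].

### 2.1 The Growing Data Model

**Dataset.** Fix integers $1\le n_0\le n$ and a distribution $\mathcal P$ on a finite domain $\mathcal X$. The dataset is $X\sim\mathcal P^n$, and its *snapshot* in round $t$ is $X_{[t]}$.

**Interaction.** In each round $t=n_0,\dots,n$, an analyst sends queries to a mechanism $\mathsf M$, which answers from the current snapshot. The analyst sees the data only through these answers. Both the queries and their number in each round may depend on earlier answers.

**Transcript.** The transcript $\Pi$ is the finite list of *entries* $(t,q,r)$, each recording a round, a query and its response. For a fixed analyst, $\mathsf I(x)$ denotes the random transcript produced on dataset $x$, so that $\Pi\sim\mathsf I(X)$.

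### 2.2 Query Classes

A query $q$ maps snapshots to $[0,1]$, and responses also lie in $[0,1]$. The population value of $q$ in round $t$ is $q(\mathcal P^t)=\mathbb E_{Y\sim\mathcal P^t}[q(Y)]$.

**Low-sensitivity queries.** Given $\Delta=(\Delta_1,\dots,\Delta_n)$, a query is *$\Delta$-sensitive* if, for every $t$, replacing one point of a snapshot of size $t$ changes its value by at most $\Delta_t$.

**Statistical queries.** These are averages $q(x_{[t]})=\frac1t\sum_{i\le t}\tilde q(x_i)$ with $\tilde q:\mathcal X\to[0,1]$. They are $\Delta$-sensitive with $\Delta_t=1/t$.

**Minimization queries.** These ask for a parameter of small loss rather than a number, and are treated in Appendix A.

### 2.3 Accuracy and Stability

Each condition below must hold for every analyst and, where it appears, every $\mathcal P$.

**Definition 2.1.** Let $\alpha_t,\beta\ge0$. The mechanism is *$(\{\alpha_t\},\beta)$-distributionally accurate* if
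$$\mathbb P\big(\exists (t,q,r)\in\Pi:\ |r-q(\mathcal P^t)|>\alpha_t\big)\le\beta .$$
It is *$(\{\alpha_t\},\beta)$-snapshot accurate* if the same holds with $q(X_{[t]})$ in place of $q(\mathcal P^t)$.

**Definition 2.2.** Let $\epsilon\ge0$ and $\delta:[n]\to[0,\infty)$. The interaction is *$(\epsilon,\delta)$-DP* if, for every $i\in[n]$, all datasets $x,x'$ that agree outside position $i$, and every event $E$,
$$\mathbb P(\mathsf I(x)\in E)\le e^\epsilon\,\mathbb P(\mathsf I(x')\in E)+\delta(i).$$

Let $h$ be a function from transcripts to $[0,m]$. Applying this definition to $E=\{h>u\}$ and integrating over $u\in[0,m]$ gives
$$\mathbb E[h(\mathsf I(x))]\le e^\epsilon\,\mathbb E[h(\mathsf I(x'))]+m\,\delta(i).\tag{1}$$

The last definition plays no part in our main proof. We need it only to recover the results of [5] that mention it.

**Definition 2.3.** Let $q(\mathcal Q^t_\pi)$ be the mean of $q(X_{[t]})$ given $\Pi=\pi$. The interaction is *$(\eta,\zeta)$-posterior stable* if
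$$\mathbb P\big(\exists (t,q,r)\in\Pi:\ |q(\mathcal Q^t_\Pi)-q(\mathcal P^t)|>\eta\big)\le\zeta .$$

## 3 Generalization Guarantees from One Expectation

This section states two bounds on one expectation and the transfer theorem that results from comparing them. Proofs are in Appendix B.

Fix an analyst and a distribution $\mathcal P$. A *selection rule* is a measurable function of the transcript that either abstains or returns one entry together with a sign. It may depend on $\mathcal P$, but it does not see the dataset. Let $B$ be the event that the rule does not abstain. On $B$, call the selected entry $(T,Q,R)$ and the sign $S\in\{-1,1\}$. For $z\in\mathcal X^n$, define
$$f_\Pi(z)=\mathbf 1_B\,S\,\big(Q(z_{[T]})-Q(\mathcal P^T)\big).$$
Here and below, any expression multiplied by $\mathbf 1_B$ is zero outside $B$. The expectation we study is $\mathbb E[f_\Pi(X)]$.

A snapshot accurate response stays near the empirical value. So if the response is far from the population value, the empirical value is usually far from it too.

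**Lemma 3.1.** *If $\mathsf M$ is $(\{\alpha_t\},\beta)$-snapshot accurate, then every selection rule satisfies*
$$\mathbb E[f_\Pi(X)]\ \ge\ \mathbb E\Big[\mathbf 1_B\big(S\,(R-Q(\mathcal P^T))-\alpha_T\big)\Big]-\beta .$$

Privacy gives a bound in the other direction. To state it, put
$$\kappa=\tanh\frac\epsilon2=\frac{e^\epsilon-1}{e^\epsilon+1},\qquad m_i=\max_{\max\{i,n_0\}\le t\le n}\Delta_t,\qquad \bar\delta=\sum_{i=1}^n m_i\,\delta(i).$$
Thus $m_i$ bounds the influence of the $i$-th data point on any query.

**Lemma 3.2.** *If the interaction is $(\epsilon,\delta)$-DP and the queries are $\Delta$-sensitive, then every selection rule satisfies*
$$\mathbb E[f_\Pi(X)]\ \le\ \kappa\,\mathbb E[\mathbf 1_B\,T\Delta_T]+\bar\delta .$$

The proof moves from an independent copy of the dataset to the real one, a point at a time. Exchanging a point with its copy reverses the sign of the corresponding step, and by privacy it barely changes the distribution of the transcript. Each step therefore has mean close to zero. The factor $\mathbf 1_B$ is what turns this bound in expectation into a high-probability guarantee: the $\epsilon$ term is paid only when an entry is selected.

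Applying both lemmas to the rule that selects the first wrong answer gives our main result.

**Theorem 3.3 (DP transfer theorem).** *Let $\mathsf M$ be $(\{\alpha_t\},\beta)$-snapshot accurate for $\Delta$-sensitive queries, and let the interaction be $(\epsilon,\delta)$-DP. Then for every analyst, every $\mathcal P$ and every $\gamma>0$,*
$$\mathbb P\Big(\exists(t,q,r)\in\Pi:\ |r-q(\mathcal P^t)|\ge\alpha_t+\kappa\,t\Delta_t+\gamma\Big)\ \le\ \frac{\beta+\bar\delta}{\gamma}.$$

One choice of $\gamma$ recovers the guarantees of Marchant and Rubinstein. Write $\tilde\delta=\sum_{i=1}^n\delta(i)$, and let $s$ range over the rounds $n_0,\dots,n$.

**Corollary 3.4 ([5, Theorems 3.4 and 3.6]).** *Under the same hypotheses, for all $c,d>0$, the mechanism is $(\{\alpha'_t\},\ \beta/d+1/c)$-distributionally accurate, where*

*(a) for statistical queries, $\alpha'_t=\alpha_t+e^\epsilon-1+2c\tilde\delta/n_0+d$;*

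*(b) for $\Delta$-sensitive queries, $\alpha'_t=\alpha_t+e^\epsilon\max_s s\Delta_s-\min_s s\Delta_s+4c\tilde\delta\max_s\Delta_s+d$.*

Besides having smaller constants, Theorem 3.3 improves on the corollary in two ways. First, the error in (b) contains the spread $\max_s s\Delta_s-\min_s s\Delta_s$ even when $\epsilon=0$, and the theorem has no such term. Second, for statistical queries with constant $\delta(i)=\delta$,
$$\bar\delta=\delta\Big(1+\sum_{i=n_0+1}^n\frac1i\Big)\le\delta\Big(1+\ln\frac n{n_0}\Big),$$
whereas the corresponding quantity in (a) is $\tilde\delta/n_0=\delta n/n_0$.

Used one at a time, the two lemmas also give the results of [5] on posterior stability.

**Proposition 3.5.** *Let $c>0$.*

*(a) If $\mathsf M$ is $(\{\alpha_t\},\beta)$-snapshot accurate and the interaction is $(\eta,\zeta)$-posterior stable, then $\mathsf M$ is $(\{\alpha_t+\eta+c\},\ \beta/c+\zeta)$-distributionally accurate.*

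*(b) An $(\epsilon,\delta)$-DP interaction for $\Delta$-sensitive queries is $(\kappa\max_s s\Delta_s+c\bar\delta,\ 1/c)$-posterior stable.*

Part (a) is [5, Theorem 3.2]. Part (b) strengthens both conversion results [5, Lemmas 3.3 and 3.5].

## 4 Application: The Clipped Gaussian Mechanism

The improved constants carry over to the application in [5]. In round $t$, the *clipped Gaussian mechanism* adds independent $\mathcal N(0,\sigma_t^2)$ noise to $q(X_{[t]})$ and projects the result onto $[0,1]$. Suppose the analyst asks $k_t$ adaptively chosen statistical queries in round $t$, where the counts are fixed in advance and sum to $k\ge1$. For $\epsilon\ge0$ and $a>1$, set
$$\rho(i)=\sum_{t=\max\{i,n_0\}}^n\frac{k_t}{2\sigma_t^2t^2},\qquad \delta(i)=\frac{(1-1/a)^a}{a-1}\,e^{(a-1)(a\rho(i)-\epsilon)} .$$
A standard calculation [6, 7], repeated in Appendix C, shows that the interaction is $(\epsilon,\delta)$-DP.

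**Theorem 4.1.** *For all $\epsilon\ge0$, $a>1$ and $\beta,\beta'\in(0,1)$, the clipped Gaussian mechanism is $(\{\alpha'_t\},\beta')$-distributionally accurate in this setting, with*
$$\alpha'_t=\sqrt2\,\sigma_t\operatorname{erfc}^{-1}\!\Big(\frac\beta k\Big)+\tanh\frac\epsilon2+\frac1{\beta'}\Big(\beta+\sum_{i=1}^n\frac{\delta(i)}{\max\{i,n_0\}}\Big).$$

The bound in [5, Theorem 4.4] takes constant $\sigma_t$ and a particular $a$. It has the same first term, followed by $e^\epsilon-1$ and $\big(\sqrt\beta+\sqrt{2\tilde\delta/n_0}\big)^2/\beta'$. Our bound is no larger term by term, and so it is also no larger after optimizing the parameters.

## 5 Related Work

The observation that privacy limits overfitting in expectation is attributed to McSherry (see [3, 4]). Dwork et al. [1] obtained high-probability bounds by estimating moments. Bassily et al. [3], merging [8] and [9], instead amplified a bound in expectation. Their monitor knows $\mathcal P$ and picks the worst answer among many independent runs. Our selection rule can be viewed as a monitor that watches one run and may abstain, which makes amplification unnecessary. The point-by-point interpolation in Lemma 3.2 is the hybrid argument of [8, 3].

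The closest proofs are those of Jung et al. [4] and Marchant and Rubinstein [5]. Their conversions from privacy to posterior stability already restrict an expectation to a set of transcripts, so that the $\epsilon$ term is multiplied by the probability of that set. We take this idea from them. They apply it to the transcripts on which a posterior mean is far from the population value, and then need a second argument to connect posterior means with responses. We apply it to the transcripts on which a response is itself far from that value. We have not found this direct argument in the literature, even for static data. The analyses of Shenfeld and Ligett [10] and Xiong et al. [11] both keep the posterior step.

Exchanging a data point with an independent copy is classical symmetrization. Steinke et al. [12, Appendix B], among others, use it to derive generalization from privacy. The constant $\tanh(\epsilon/2)$ is the known bound on total variation distance under $\epsilon$-DP (see [13]). The reduction in Appendix A comes from [3] and is also used in [4, 5].

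## 6 Conclusion

The transfer theorem for growing data follows from two bounds on the expected overfitting of the first wrongly answered query. An adaptive schedule adds no difficulty, because the selected round stays inside an expectation that cancels. Setting $n_0=n$ gives an equally short proof for static data. We have not shown that our constants are optimal. It would also be useful to extend the argument to dependent data, where exchanging a point with its copy need not preserve the joint distribution.

## References

[1] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

[2] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[3] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016. arXiv:1511.02513.

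[4] C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi and M. Shenfeld. A new analysis of differential privacy's generalization guarantees. *ITCS*, 2020. arXiv:1909.03577.

[5] N. G. Marchant and B. I. P. Rubinstein. Adaptive data analysis for growing data. *NeurIPS*, 2025. arXiv:2405.13375.

[6] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

[7] C. Canonne, G. Kamath and T. Steinke. The discrete Gaussian for differential privacy. *NeurIPS*, 2020.

[8] R. Bassily, A. Smith, T. Steinke and J. Ullman. More general queries and less generalization error in adaptive data analysis. arXiv:1503.04843, 2015.

[9] K. Nissim and U. Stemmer. On the generalization properties of differential privacy. arXiv:1504.05800, 2015.

[10] M. Shenfeld and K. Ligett. Generalization in the face of adaptivity: A Bayesian perspective. *NeurIPS*, 2023. arXiv:2106.10761.

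[11] Z. Xiong, X. Zhu and Z. Huang. Adversarially robust distributed count tracking via partial differential privacy. arXiv:2311.00346, 2023.

[12] T. Steinke, M. Nasr and M. Jagielski. Privacy auditing with one (1) training run. *NeurIPS*, 2023. arXiv:2305.08846.

[13] P. Kairouz, S. Oh and P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.

## Appendix A. Minimization Queries

A minimization query is a loss $L(x_{[t]},\theta)\in[0,1]$ that is $\Delta$-sensitive for each $\theta\in\Theta$. The response is a parameter $\theta$. The snapshot error and the distributional error of an entry $(t,L,\theta)$ are, respectively,
$$L(X_{[t]},\theta)-\inf_{\theta'}L(X_{[t]},\theta')\qquad\text{and}\qquad \mathbb E_{Y\sim\mathcal P^t}[L(Y,\theta)]-\inf_{\theta'}\mathbb E_{Y\sim\mathcal P^t}[L(Y,\theta')].$$
Accuracy is defined from these errors as in Definition 2.1.

**Theorem A.1.** *Let $\mathsf M$ be $(\{\alpha_t\},\beta)$-snapshot accurate for $\Delta$-sensitive minimization queries, let the interaction be $(\epsilon,\delta)$-DP, and let $\gamma>0$. The probability that some entry $(t,L,\theta)$ has distributional error at least $\alpha_t+2\kappa\,t\Delta_t+\gamma$ is at most $(\beta+2\bar\delta)/\gamma$.*

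*Proof.* Replace each entry $(t,L,\theta)$ by $(t,q,0)$, where $q(\cdot)=L(\cdot,\theta)-\inf_{\theta'}L(\cdot,\theta')$. This query is $2\Delta$-sensitive with values in $[0,1]$. The new list has the same snapshot errors. It also satisfies Definition 2.2, because it is a function of the old list. The proof of Theorem 3.3 uses nothing else about the transcript, so it applies with $2\Delta$ in place of $\Delta$. Finally, the original distributional error is at most $q(\mathcal P^t)$, since $\mathbb E\inf\le\inf\mathbb E$. ∎

Taking $\gamma=d+2c\bar\delta$ and using the estimates in the proof of Corollary 3.4 gives [5, Theorem A.3].

## Appendix B. Proofs for Section 3

### B.1 The Transfer Theorem

*Proof of Lemma 3.1.* Let $F$ be the event that some entry has $|r-q(X_{[t]})|>\alpha_t$, so $\mathbb P(F)\le\beta$. Queries and responses lie in $[0,1]$, so on $B$ we have $|R-Q(X_{[T]})|\le\alpha_T+\mathbf 1_F$. Hence
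$$f_\Pi(X)\ge\mathbf 1_B\big(S\,(R-Q(\mathcal P^T))-\alpha_T\big)-\mathbf 1_F .$$
Take expectations. ∎

*Proof of Lemma 3.2.* Let $Y\sim\mathcal P^n$ be independent of $(X,\Pi)$, and put
$$Z^i=(X_1,\dots,X_i,Y_{i+1},\dots,Y_n),\qquad D_i=f_\Pi(Z^i)-f_\Pi(Z^{i-1}).$$
Independence gives $\mathbb E[f_\Pi(Y)]=0$, so $\mathbb E[f_\Pi(X)]=\sum_{i=1}^n\mathbb E[D_i]$. The datasets $Z^i$ and $Z^{i-1}$ agree outside position $i$. Therefore, for all values of $X$, $Y$ and $\Pi$,
$$|D_i|\le\mathbf 1_B\,\mathbf 1_{\{i\le T\}}\,\Delta_T\le m_i.\tag{2}$$

Fix $i$ and write $D_i=g(X,Y,\Pi)$. Given datasets $(x,y)$, form $(x',y')$ by exchanging $x_i$ and $y_i$. This exchanges $Z^i$ and $Z^{i-1}$, so $g(x,y,\pi)=-g(x',y',\pi)$ for every transcript $\pi$. Applying (1) to $h=g(x,y,\cdot)^+=g(x',y',\cdot)^-$ gives
$$\mathbb E\big[g(x,y,\mathsf I(x))^+\big]\le e^\epsilon\,\mathbb E\big[g(x',y',\mathsf I(x'))^-\big]+m_i\,\delta(i).$$
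Average over $(x,y)\sim\mathcal P^n\times\mathcal P^n$. The exchange preserves this distribution, so
$$\mathbb E[D_i^+]\le e^\epsilon\,\mathbb E[D_i^-]+m_i\,\delta(i).$$
Substituting $D_i^\pm=(|D_i|\pm D_i)/2$ and rearranging,
$$\mathbb E[D_i]\le\kappa\,\mathbb E|D_i|+\frac{2}{e^\epsilon+1}\,m_i\,\delta(i)\le\kappa\,\mathbb E|D_i|+m_i\,\delta(i).$$
Now sum over $i$, noting that $\sum_i|D_i|\le\mathbf 1_B\,T\Delta_T$ by (2). ∎

*Proof of Theorem 3.3.* Select the first entry with $|r-q(\mathcal P^t)|\ge\alpha_t+\kappa\,t\Delta_t+\gamma$, together with the sign of $r-q(\mathcal P^t)$. Abstain if there is none. Then $B$ is the event in the theorem, and the two lemmas give
$$\kappa\,\mathbb E[\mathbf 1_B\,T\Delta_T]+\gamma\,\mathbb P(B)-\beta\ \le\ \mathbb E[f_\Pi(X)]\ \le\ \kappa\,\mathbb E[\mathbf 1_B\,T\Delta_T]+\bar\delta .$$
Hence $\gamma\,\mathbb P(B)\le\beta+\bar\delta$. ∎

*Proof of Corollary 3.4.* Take $\gamma=d+c\bar\delta$, so that $(\beta+\bar\delta)/\gamma\le\beta/d+1/c$. We have $\bar\delta\le\tilde\delta\max_s\Delta_s$ and
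$$\kappa\,t\Delta_t\le(e^\epsilon-1)\,t\Delta_t\le e^\epsilon\max_s s\Delta_s-\min_s s\Delta_s .$$
This proves (b), even with $c$ in place of $4c$. Setting $\Delta_t=1/t$ in that stronger form proves (a), even with $c$ in place of $2c$. ∎

### B.2 Posterior Stability

*Proof of Proposition 3.5.* The output of a selection rule is a function of $\Pi$, so conditioning on $\Pi$ gives
$$\mathbb E[f_\Pi(X)]=\mathbb E\big[\mathbf 1_B\,S\,\big(Q(\mathcal Q^T_\Pi)-Q(\mathcal P^T)\big)\big].\tag{3}$$

(a) Select the first entry, if any, that satisfies both $|r-q(\mathcal P^t)|>\alpha_t+\eta+c$ and $|q(\mathcal Q^t_\Pi)-q(\mathcal P^t)|\le\eta$. Use the sign of $r-q(\mathcal P^t)$. Lemma 3.1 and (3) give $(\eta+c)\,\mathbb P(B)-\beta\le\eta\,\mathbb P(B)$, so $\mathbb P(B)\le\beta/c$. Outside $B$, any entry that meets the first condition violates the second. Such an entry exists with probability at most $\zeta$.

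(b) Let $\gamma>c\bar\delta$. Select the first entry, if any, with $|q(\mathcal Q^t_\Pi)-q(\mathcal P^t)|>\kappa\,t\Delta_t+\gamma$, and use the sign of this difference. Lemma 3.2 and (3) give $\gamma\,\mathbb P(B)\le\bar\delta$, so $\mathbb P(B)\le1/c$. Letting $\gamma$ decrease to $c\bar\delta$ proves the claim. ∎

## Appendix C. Proof for Section 4

*Proof of Theorem 4.1.* We first verify privacy, following [6, 7]. Fix the analyst's random coins and datasets $x,x'$ that agree outside position $i$. The transcript is then a function of the vector of unclipped responses. Let $p$ and $p'$ be the densities of this vector on $x$ and $x'$, and let $\ell=\ln(p/p')$.

The variable $\ell$ is a sum of one term per query. Under $p$, given the earlier responses, the term for a query $q$ in round $t$ has distribution $\mathcal N(\mu,2\mu)$, where
$$\mu=\frac{\big(q(x_{[t]})-q(x'_{[t]})\big)^2}{2\sigma_t^2}\le\frac{\mathbf 1_{\{i\le t\}}}{2\sigma_t^2t^2}.$$
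Its moment generating function at $a-1$ is $e^{a(a-1)\mu}$. Conditioning on the responses in turn gives $\mathbb E_p[e^{(a-1)\ell}]\le e^{a(a-1)\rho(i)}$.

Let $C=\max_{0\le v\le1}v^{a-1}(1-v)=(1-1/a)^a/(a-1)$. Then $(1-v)^+\le Cv^{1-a}$ for all $v>0$. So for every event $E$,
$$p(E)-e^\epsilon p'(E)\le\mathbb E_p\big[(1-e^{\epsilon-\ell})^+\big]\le C\,\mathbb E_p\big[e^{(a-1)(\ell-\epsilon)}\big]\le\delta(i).$$
Averaging over the analyst's coins shows that the interaction is $(\epsilon,\delta)$-DP.

For accuracy, put $\alpha_t=\sqrt2\,\sigma_t\operatorname{erfc}^{-1}(\beta/k)$. Each noise variable in round $t$ exceeds $\alpha_t$ in absolute value with probability $\beta/k$, and clipping cannot increase the snapshot error. By a union bound, the mechanism is $(\{\alpha_t\},\beta)$-snapshot accurate. Apply Theorem 3.3 with $\Delta_t=1/t$ and $\gamma=(\beta+\bar\delta)/\beta'$. ∎
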